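# A Short Proof of the Regret Bound for Pessimistic Assortment Optimization

Claude

*Autonomous unpublished manuscript*

## Abstract

We revisit offline assortment optimization under the multinomial logit (MNL) model. Dong et al. (2023) showed that their pessimistic method, PASTA, has regret of order $\sqrt{d/n}$ as soon as the optimal assortment is offered with positive probability. Their proof relies on empirical process theory. We give an elementary proof whose only tail bound is Markov's inequality. It rests on one identity: given the offered assortments, the log-likelihood ratios at $\theta^*+v$ and $\theta^*-v$ have a nonrandom sum. Integrating the likelihood ratio against a weight built from this sum controls all parameters at once, without a $\log n$ factor. The proof gives the full theorem with explicit constants and removes its strong convexity assumption.

## 1 Introduction

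A seller who selects an assortment from historical sales records has usually seen few of the feasible assortments. The PASTA method of Dong et al. (2023) handles this by maximizing the worst-case revenue over a likelihood-ratio confidence region. Their main result (their Theorem 6.3) concerns the MNL model with a compact parameter space and strongly convex population and empirical losses. In the notation recalled below, it says that a confidence radius $\alpha_n\asymp\frac{C_Ad}{n}\log\frac{\theta_{\max}}{\delta}$ gives, with probability at least $1-\delta$,

$$
\mathcal R(\widehat s_n)\lesssim r_{s^*}C_{s^*}\sqrt{\frac{C_Ad}{n}\log\frac{\theta_{\max}}{\delta}}. \tag{1}
$$

The difficulty is to control the likelihood uniformly over the parameter space. A union bound over a fine grid is short, but it costs a factor $\log n$ that (1) does not have. The original proof instead uses Talagrand's inequality twice, Dudley's entropy bound, a logarithmic Sobolev inequality, and an external convergence rate for the maximum likelihood estimator (MLE).

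**Research Question:** *Does (1) have an elementary proof that loses nothing in the rate?*

**Major Contributions.** First, we prove one likelihood inequality, Lemma 6.1, which shows both that the confidence region contains the truth and that the region is small. Its proof is a change of variables in an integral that is never evaluated, followed by elementary scalar inequalities. It needs no covering numbers, chaining, peeling, or Hessian bounds. Second, we deduce (1) in a stronger form. Strong convexity is not assumed, and the factor $C_A$, the inverse of the smallest choice probability, can be replaced by one of order $\log\log C_A$.

**Paper Organization.** Section 2 discusses earlier work, and Sections 3 and 4 recall the problem and the method. Section 5 treats general choice models, and Section 6 treats the MNL model. Appendix A contains the proofs not given in the text.

## 2 Related Work

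**Offline Assortment Optimization.** The problem, the method, and the pessimism step in Lemma 5.1 are due to Dong et al. (2023), who build on offline reinforcement learning (Jin et al., 2021). Their extended paper (Dong et al., 2025) covers further choice models and already improves $C_{s^*}$ to $\sqrt{C_{s^*}}$. It again obtains the radius from empirical process theory. Han et al. (2025) and Zhang et al. (2026) analyze other pessimistic algorithms under item-level coverage.

**Finite-Sample Likelihood Bounds.** Two short arguments are known for related problems. The first combines a lower bound on the curvature of the loss with a bound on the score (Rigollet, 2012). Zhu et al. (2023) use it for pessimistic learning from comparisons, with an ellipsoidal confidence region. It avoids $\log n$, but it needs concentration of a quadratic form and pays an inverse curvature that is exponential in the parameter norm.

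The second is the method of mixtures (Robbins, 1970), and it is the closest to our proof. Lee et al. (2024), following Blum and Kalai (1999) and Foster et al. (2018), average the likelihood ratio uniformly over a convex parameter set and shrink that set toward the MLE. This shows that a likelihood-ratio region contains the truth, at a radius of order $d\log(n)/n$. Without restrictions on the design or the parameter, a logarithm is unavoidable in logistic regression for $d\ge3$ (Chardon et al., 2026).

**Ideas Used Here.** Removing a logarithm by localizing the prior is an idea of Catoni (2007) and Zhang (2006); see Jiang et al. (2026) for a recent local likelihood bound of this type. Passing to a midpoint to produce a Hellinger distance is standard (van de Geer, 2000). So is bounding the second moment of a bounded log-likelihood ratio by the squared Hellinger distance (Ghosal et al., 2000). What we add is a particular localizing weight, for which convexity and symmetry suffice and the normalizing constant cancels. We have not seen this weight used elsewhere.

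## 3 Preliminary

There are $N$ items with known revenues $r_a\ge0$ and fixed features $x_a\in\mathbb R^d$. The index $0$ stands for no purchase, and we set $r_0=0$ and $x_0=0$. Let $\mathbb S$ be the family of feasible assortments, each a nonempty subset of $[N]$.

The data $(S_i,A_i)_{i=1}^n$ are i.i.d. The assortment $S_i$ has law $\pi_S$ on $\mathbb S$. Given $S_i=s$, the choice $A_i\in s\cup\{0\}$ has law $\pi_A(\cdot|s;\theta^*)$ for an unknown $\theta^*\in\Theta$. Sums over $a$ always include $a=0$. The value and the regret of an assortment are

$$
\mathcal V(s;\theta)=\sum_a r_a\pi_A(a|s;\theta),\qquad \mathcal R(s)=\mathcal V(s^*;\theta^*)-\mathcal V(s;\theta^*),
$$

where $s^*$ maximizes $\mathcal V(\cdot;\theta^*)$ over $\mathbb S$. Write $r_{s^*}=\max_{a\in s^*}r_a$ and $C_{s^*}=1/\pi_S(s^*)\ge1$.

With $p=\pi_A(\cdot|s;\theta^*)$ and $q=\pi_A(\cdot|s;\theta)$, the squared Hellinger distance at $s$ is

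$$
h^2(s;\theta)=\frac12\sum_a\Big(\sqrt{p(a)}-\sqrt{q(a)}\Big)^2=1-\sum_a\sqrt{p(a)q(a)}.
$$

## 4 Pessimistic Offline Assortment Optimization

Let

$$
\widehat L_n(\theta)=-\frac1n\sum_{i=1}^n\log\pi_A(A_i|S_i;\theta),\qquad L(\theta)=\mathbb E\,\widehat L_n(\theta),
$$

and let $\widehat\theta_n$ minimize $\widehat L_n$ over $\Theta$. For a radius $\alpha_n>0$, PASTA is defined by

$$
\Omega_n=\{\theta\in\Theta:\widehat L_n(\theta)-\widehat L_n(\widehat\theta_n)\le\alpha_n\},\qquad
\widehat s_n\in\arg\max_{s\in\mathbb S}\ \inf_{\theta\in\Omega_n}\mathcal V(s;\theta).
$$

Because $\widehat L_n(\widehat\theta_n)\le\widehat L_n(\theta^*)$, we always have

$$
\widehat L_n(\theta)-\widehat L_n(\theta^*)\le\alpha_n\quad\text{for all }\theta\in\Omega_n. \tag{2}
$$

## 5 Theoretical Results

In this section the choice model is arbitrary. Pessimism reduces the regret to the estimation error at the single assortment $s^*$.

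**Lemma 5.1.** *If $\theta^*\in\Omega_n$, then $\mathcal R(\widehat s_n)\le\sqrt2\,r_{s^*}\sup_{\theta\in\Omega_n}h(s^*;\theta)$.*

*Proof of Lemma 5.1.* By $\theta^*\in\Omega_n$ and the definition of $\widehat s_n$,

$$
\mathcal V(\widehat s_n;\theta^*)\ge\inf_{\theta\in\Omega_n}\mathcal V(\widehat s_n;\theta)\ge\inf_{\theta\in\Omega_n}\mathcal V(s^*;\theta).
$$

Let $p$ and $q$ be the choice laws at $s^*$ under $\theta^*$ and $\theta$. Cauchy–Schwarz, applied to $p-q=(\sqrt p-\sqrt q)(\sqrt p+\sqrt q)$, gives

$$
\mathcal V(s^*;\theta^*)-\mathcal V(s^*;\theta)\le r_{s^*}\sum_a\big(p(a)-q(a)\big)_+=\frac{r_{s^*}}2\|p-q\|_1\le\sqrt2\,r_{s^*}h(s^*;\theta).\qquad\square
$$

Dong et al. (2023, Theorem 5.3) also give a generic bound in which concentration of the likelihood is assumed. We record it for completeness. Section 6 uses neither this bound nor part (II) of its assumption.

**Assumption 5.1.** (I) $\pi_S(s^*)>0$. (II) With probability at least $1-\delta$, we have $\theta^*\in\Omega_n$ and

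$$
\sup_{\theta\in\Omega_n}\big|L(\theta)-L(\theta^*)-\widehat L_n(\theta)+\widehat L_n(\theta^*)\big|\le\alpha_n.
$$

**Theorem 5.2.** *Under Assumption 5.1, $\mathcal R(\widehat s_n)\le r_{s^*}\sqrt{2C_{s^*}\alpha_n}$ with probability at least $1-\delta$.*

## 6 Application: Multinomial Logit Model

From now on $\Theta\subset\mathbb R^d$ is compact, $\theta^*\in\Theta$, and

$$
\pi_A(a|s;\theta)=\frac{\exp(x_a^\top\theta)}{1+\sum_{j\in s}\exp(x_j^\top\theta)},\qquad a\in s\cup\{0\}. \tag{3}
$$

This formula defines a choice law for every $\theta\in\mathbb R^d$, and $\Theta$ need not be convex. Put $\theta_{\max}=\max_{\theta\in\Theta}\|\theta\|_2$ and $x_{\max}=\max_a\|x_a\|_2$. Let $C_A$ and $b$ be constants such that

$$
\frac1{\pi_A(a|s;\theta)}\le C_A,\qquad\left|\log\frac{\pi_A(a|s;\theta)}{\pi_A(a|s;\theta^*)}\right|\le b
$$

for all $\theta\in\Theta$, $s\in\mathbb S$ and $a\in s\cup\{0\}$. One may take $b=\log C_A$. One may also take $b=4x_{\max}\theta_{\max}$, since the numerator and the denominator in (3) each vary over $\Theta$ by a factor of at most $e^{2x_{\max}\theta_{\max}}$.

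The following lemma is the core of the proof. It holds for every $\pi_S$.

**Lemma 6.1.** *Under (3), for any $\delta\in(0,1)$, with probability at least $1-\delta$, all $\theta\in\Theta$ satisfy*

$$
\frac1n\sum_{i=1}^nh^2(S_i;\theta)\le\widehat L_n(\theta)-\widehat L_n(\theta^*)+\frac4n\Big\{d\log(3b+6)+\log\frac1\delta\Big\}.
$$

Applied at the MLE, the lemma shows that $\Omega_n$ contains $\theta^*$. Applied at any $\theta\in\Omega_n$, it bounds the Hellinger error. Together with Lemma 5.1, this gives the regret bound.

**Theorem 6.2.** *Under (3), suppose that $\pi_S(s^*)>0$. Fix $\delta\in(0,1)$ and any*

$$
\alpha_n\ge\frac4n\Big\{d\log(3b+6)+\log\frac2\delta\Big\}. \tag{4}
$$

*Then, with probability at least $1-\delta$,*

$$
\mathcal R(\widehat s_n)\le r_{s^*}\sqrt{8C_{s^*}\alpha_n}.
$$

To put this in the form (1), write $\Lambda=\log(\max\{\theta_{\max},2\}/\delta)$.

**Corollary 6.3.** *Under (3), suppose that $\pi_S(s^*)>0$, and fix $\delta\in(0,1)$. Let $\alpha_n=c\kappa d\Lambda/n$, where either*

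*(i) $\kappa=C_A$ and $c\ge16$, or*

*(ii) $\kappa\ge1$ is arbitrary and $c\ge4\log_2(48x_{\max}+12)$.*

*Then, with probability at least $1-\delta$,*

$$
\mathcal R(\widehat s_n)\le\sqrt{8c}\;r_{s^*}\sqrt{\frac{C_{s^*}\,\kappa\,d\,\Lambda}{n}}.
$$

Since $\sqrt{C_{s^*}}\le C_{s^*}$, case (i) gives (1). Three conventions enter this comparison.

- The constant in $\alpha_n$ must be large enough, as it must be in the original proof.
- Statement (1) presupposes that $\log(\theta_{\max}/\delta)$ is positive and bounded away from zero. This logarithm equals $\Lambda$ when $\theta_{\max}\ge2$. Otherwise the two differ by the constant $\log(2/\theta_{\max})$, which affects only the implied constants.
- Dong et al. define $C_A$ through purchase probabilities only, but their proofs also apply the bound to the no-purchase option, as our definition does. Case (ii) covers the narrower definition. Its constant depends only on $x_{\max}$, on which their implied constants also depend.

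Taking $\kappa=1$ in case (ii) removes $C_A$ altogether, and with it the factor of at least $\sqrt N$ that Dong et al. note in their bound.

## 7 Conclusion

The regret guarantee for PASTA under the MNL model follows from concavity of the log-likelihood, one symmetry identity, and two applications of Markov's inequality. The argument keeps the rate $\sqrt{d/n}$ and does not require $\theta^*$ to be identifiable. It does use the log-linear form of (3), so it does not directly cover latent class or nested logit models.

## References

Blum, A. and Kalai, A. Universal portfolios with and without transaction costs. *Machine Learning*, 35, 1999.

Catoni, O. *PAC-Bayesian Supervised Classification*. IMS Lecture Notes–Monograph Series 56, 2007.

Chardon, H., Pathak, R., and Zhivotovskiy, N. Beyond modern asymptotics for log-likelihood ratios in logistic regression. arXiv:2608.02507, 2026.

Dong, J., Mo, W., Qi, Z., Shi, C., Fang, E. X., and Tarokh, V. PASTA: Pessimistic assortment optimization. *ICML*, 2023. arXiv:2302.03821.

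Dong, J., Mo, W., Qi, Z., Shi, C., Fang, E. X., and Tarokh, V. PASTA: A unified framework for offline assortment learning. arXiv:2510.01693, 2025.

Foster, D. J., Kale, S., Luo, H., Mohri, M., and Sridharan, K. Logistic regression: The importance of being improper. *COLT*, 2018.

Ghosal, S., Ghosh, J. K., and van der Vaart, A. W. Convergence rates of posterior distributions. *Annals of Statistics*, 28, 2000.

Han, Y., Zhong, H., Lu, M., Blanchet, J., and Zhou, Z. Learning an optimal assortment policy under observational data. arXiv:2502.06777, 2025.

Jiang, T., Zhang, H., Li, Y., and Cai, S. Square-root error amplification in proper autoregressive learning. arXiv:2611.40738, 2026.

Jin, Y., Yang, Z., and Wang, Z. Is pessimism provably efficient for offline RL? *ICML*, 2021.

Lee, J., Yun, S.-Y., and Jun, K.-S. A unified confidence sequence for generalized linear models, with applications to bandits. *NeurIPS*, 2024. arXiv:2407.13977.

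Rigollet, P. Kullback–Leibler aggregation and misspecified generalized linear models. *Annals of Statistics*, 40, 2012.

Robbins, H. Statistical methods related to the law of the iterated logarithm. *Annals of Mathematical Statistics*, 41, 1970.

van de Geer, S. *Empirical Processes in M-Estimation*. Cambridge University Press, 2000.

Zhang, T. From $\varepsilon$-entropy to KL-entropy: Analysis of minimum information complexity density estimation. *Annals of Statistics*, 34, 2006.

Zhang, Y., Han, Y., Shan, H., Blanchet, J., and Zhou, Z. Optimal online and offline algorithms for contextual MNL with applications to assortment and pricing. arXiv:2604.19008, 2026.

Zhu, B., Jordan, M. I., and Jiao, J. Principled reinforcement learning with human feedback from pairwise or $K$-wise comparisons. *ICML*, 2023. arXiv:2301.11270.

## A Proof of Theoretical Results

### A.1 Proof of Theorem 5.2

On the event in Assumption 5.1 (II), inequality (2) gives $L(\theta)-L(\theta^*)\le2\alpha_n$ for all $\theta\in\Omega_n$. On the other hand, $-\log y\ge2(1-\sqrt y)$ gives

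$$
L(\theta)-L(\theta^*)\ge2\sum_s\pi_S(s)h^2(s;\theta)\ge2h^2(s^*;\theta)/C_{s^*}.
$$

Thus $h^2(s^*;\theta)\le C_{s^*}\alpha_n$ on $\Omega_n$, and Lemma 5.1 applies. $\square$

### A.2 Proof of Lemma 6.1

Condition on $S_1,\dots,S_n$ throughout. The choices $A_i$ are then independent with laws $p_i=\pi_A(\cdot|S_i;\theta^*)$. Put $\sigma=3b+6$. By (3), the log-likelihood ratio at $\theta^*+v$ is

$$
\ell(v)\doteq n\big\{\widehat L_n(\theta^*)-\widehat L_n(\theta^*+v)\big\}=\sum_{i=1}^n\Big\{x_{A_i}^\top v-\log\sum_ap_i(a)e^{x_a^\top v}\Big\}.
$$

It is concave, and $\mathbb E\,e^{\ell(v)}=1$ for every $v$. The choices cancel in

$$
J(v)\doteq-\ell(v)-\ell(-v)=\sum_{i=1}^n\log\sum_{a,a'}p_i(a)p_i(a')\cosh\big((x_a-x_{a'})^\top v\big).
$$

So $J$ is nonrandom, convex, even and nonnegative, with $J(0)=0$.

All integrals below are over the span $W$ of the features of the items offered in $S_1,\dots,S_n$. We may assume $W\ne\{0\}$, since otherwise $\ell$ and all $h^2(S_i;\theta)$ vanish. The terms with $a'=0$ show that $J(v)\ge|x_a^\top v|-\text{const}$ for every offered item $a$. Hence $Z\doteq\int e^{-J(v)}\,dv$ is finite and positive.

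**Step 1: One integral controls every parameter.** Let

$$
M=\int\exp\{\ell(w/2)-J(w/\sigma)\}\,dw.
$$

By Tonelli's theorem and scaling, $\mathbb EM=\sigma^{\dim W}Z\le\sigma^dZ$. By Markov's inequality, $M\le\sigma^dZ/\delta$ with probability at least $1-\delta$.

For any $\Delta\in W$, substitute $w=\Delta/2+v$. Concavity of $\ell$ and convexity of $J$ give

$$
\ell(w/2)\ge\tfrac12\ell(\Delta/2)+\tfrac12\ell(v),\qquad
J(w/\sigma)\le\tfrac12J(\Delta/\sigma)+\tfrac12J(2v/\sigma).
$$

Also $J(2v/\sigma)\le J(v)$, because $\sigma\ge2$ and $J$ is convex with its minimum at $0$. Therefore

$$
M\ge e^{\{\ell(\Delta/2)-J(\Delta/\sigma)\}/2}\int e^{\{\ell(v)-J(v)\}/2}\,dv.
$$

Pair $v$ with $-v$ in the last integral. By the AM–GM inequality and the definition of $J$, it equals

$$
\int\frac{e^{\ell(v)/2}+e^{\ell(-v)/2}}2\,e^{-J(v)/2}\,dv\ \ge\ \int e^{-3J(v)/4}\,dv\ \ge\ Z.
$$

The factor $Z$ cancels between the two bounds on $M$. So, with probability at least $1-\delta$,

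$$
\ell(\Delta/2)-J(\Delta/\sigma)\le2\log(\sigma^d/\delta)\quad\text{for all }\Delta\in W. \tag{5}
$$

**Step 2: From (5) to the Hellinger distance.** This step is deterministic. Fix $\theta\in\Theta$ and let $\Delta$ be the orthogonal projection of $\theta-\theta^*$ onto $W$. Then $\theta$ and $\theta^*+\Delta$ give the same choice law on each $S_i$. Write

$$
u_i(a)=\log\frac{\pi_A(a|S_i;\theta)}{p_i(a)}\in[-b,b],\qquad H=\sum_{i=1}^nh^2(S_i;\theta),
$$

and let $\mathbb E_i$ denote the average over $a\sim p_i$. By the definition of $h$,

$$
h^2(S_i;\theta)=1-\mathbb E_ie^{u_i/2}=\tfrac12\mathbb E_i\big(e^{u_i/2}-1\big)^2.
$$

By (3), the law $\pi_A(\cdot|S_i;\theta^*+t\Delta)$ is proportional to $p_ie^{tu_i}$ for every real $t$. With $\log y\le y-1$, this gives

$$
\ell(t\Delta)=t\,\ell(\Delta)-\sum_i\log\mathbb E_ie^{tu_i}\ \ge\ t\,\ell(\Delta)+\sum_i\mathbb E_i\big(1-e^{tu_i}\big). \tag{6}
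$$

Taking $t=1/2$ yields

$$
\ell(\Delta/2)\ge\tfrac12\ell(\Delta)+H. \tag{7}
$$

Next we use two scalar inequalities. For $|z|\le1$ we have $e^z+e^{-z}-2\le2z^2$. For $|u|\le b$, the bound $e^{|u|/2}\ge1+|u|/2$ gives

$$
|e^{u/2}-1|\ge1-e^{-|u|/2}\ge\frac{|u|}{2+|u|}\ge\frac{3|u|}\sigma.
$$

Adding (6) at $t=1/\sigma$ and at $t=-1/\sigma$, we obtain

$$
J(\Delta/\sigma)\le\sum_i\mathbb E_i\big(e^{u_i/\sigma}+e^{-u_i/\sigma}-2\big)\le\frac2{\sigma^2}\sum_i\mathbb E_iu_i^2\le\frac29\sum_i\mathbb E_i\big(e^{u_i/2}-1\big)^2=\frac49H. \tag{8}
$$

By (7) and (8), the left side of (5) is at least $\frac12\{\ell(\Delta)+H\}$. Hence, on the event (5),

$$
H\le-\ell(\Delta)+4\log(\sigma^d/\delta).
$$

Since $-\ell(\Delta)=n\{\widehat L_n(\theta)-\widehat L_n(\theta^*)\}$, this is the claimed inequality. The event (5) does not depend on $\theta$, and averaging over $S_1,\dots,S_n$ removes the conditioning. $\square$

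### A.3 Proof of Theorem 6.2

The regret never exceeds $r_{s^*}$, so we may assume $8C_{s^*}\alpha_n<1$. The number $n^*$ of indices with $S_i=s^*$ is binomial with mean

$$
m=n/C_{s^*}>8n\alpha_n\ge8\log(2/\delta).
$$

By Markov's inequality,

$$
\mathbb P(n^*\le m/2)\le2^{m/2}\,\mathbb E\,2^{-n^*}\le(2/e)^{m/2}\le e^{-m/8}\le\delta/2.
$$

Apply Lemma 6.1 with $\delta/2$ and use (4). With probability at least $1-\delta$, we then have both $n^*>m/2$ and

$$
0\le\frac{n^*}n\,h^2(s^*;\theta)\le\widehat L_n(\theta)-\widehat L_n(\theta^*)+\alpha_n\quad\text{for all }\theta\in\Theta.
$$

Taking $\theta=\widehat\theta_n$ shows that $\theta^*\in\Omega_n$. For $\theta\in\Omega_n$, the right side is at most $2\alpha_n$ by (2), so $h^2(s^*;\theta)\le4C_{s^*}\alpha_n$. Lemma 5.1 now gives $\mathcal R(\widehat s_n)\le r_{s^*}\sqrt{8C_{s^*}\alpha_n}$. $\square$

### A.4 Proof of Corollary 6.3

It suffices to check (4). Note that $\Lambda\ge\log(2/\delta)\ge\log2$.

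In case (i), take $b=\log C_A\le C_A-1$. Then $3b+6\le3C_A+3\le8^{C_A}$, so $\log(3b+6)\le3C_A\Lambda$. The right side of (4) is therefore at most $16C_Ad\Lambda/n$.

In case (ii), take $b=4x_{\max}\theta_{\max}$. Then $3b+6\le(12x_{\max}+3)\max\{\theta_{\max},2\}$, so $\log(3b+6)\le\{1+\log_2(12x_{\max}+3)\}\Lambda$. The right side of (4) is therefore at most $4\log_2(48x_{\max}+12)\,d\Lambda/n$. $\square$
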